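# EXPONENTIAL WEIGHTS AND OPTIMAL SWAP REGRET IN CONTINUOUS AND DISCRETE TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sorin proved that the exponential weight algorithm in continuous time keeps the external regret among $K$ actions below $\log K$, and derived discrete time bounds from this fact. We construct a strategy that retains this guarantee and also competes with all $K^K$ rules replacing each action by another one. Over $n$ stages its conditional expected external regret is at most $\sqrt{(n/2)\log K}$, and its conditional expected swap regret is $O(\sqrt{nK})$. This removes the factor $\sqrt{\log K}$ from the swap regret bound of Blum and Mansour and of Stoltz and Lugosi. We prove a matching lower bound for $n\ge K\log^4K$.

## 1. Presentation

The main theorem of Sorin (2009, Theorem 3.1) compares a predictor with the $K$ constant choices: in continuous time, exponential weights lose at most $\log K$ to any of them. Discretization then gives a regret of order $\sqrt n$ in $n$ stages. Internal consistency is obtained there by a separate procedure.

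Our purpose is to extend the comparison from the constant maps to all maps of the action set into itself. We do so with one strategy, with no loss in the external bound, and at the optimal order in both $n$ and $K$.

The model covers continuous and discrete time together. We write $K\ge2$ for the set of actions and for its cardinality, and $\Delta(K)$ for the simplex. Payoffs are given by a measurable process $X_t\in[0,1]^K$. The predictor may revise his mixed action at prescribed dates $0=t_0<t_1<\cdots$, finite or infinite in number, such that

$$\sum_m\delta_m^2\le V<\infty,\qquad \delta_m=t_m-t_{m-1}.$$

Thus $p_t\in\Delta(K)$ is constant on $[t_{m-1},t_m)$ and depends only on what was observed before $t_{m-1}$. The $n$-stage problem corresponds to $\delta_1=\dots=\delta_n=1$ and $V=n$. In that case $X_m$ and $p_m$ denote the values at stage $m$.

**Definition**

The conditional expected regret matrix at time $T$ is

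$$R_T^{k\ell}=\int_0^Tp_t^k\,(X_t^\ell-X_t^k)\,dt .$$

Its column sums are $r_T^\ell=\int_0^T(X_t^\ell-\langle p_t,X_t\rangle)\,dt$. The *external regret* and the *swap regret* are

$$\mathrm{Ext}(R_T)=\max_\ell r_T^\ell,\qquad \mathrm{Swap}(R_T)=\max_{\phi:K\to K}\sum_kR_T^{k\,\phi(k)}=\sum_k\max_\ell R_T^{k\ell}.$$

The swap regret dominates the external regret and every internal regret $R_T^{k\ell}$.

In $n$ stages, exponential weights guarantee $\mathrm{Ext}\le\sqrt{(n/2)\log K}$. The constant is optimal as $n$ and then $K$ go to infinity, see Cesa-Bianchi and Lugosi (2006, Theorems 2.2 and 3.7). For the swap regret over long horizons, the best earlier bound that we know is $O(\sqrt{nK\log K})$, see Blum and Mansour (2007) and Stoltz and Lugosi (2005, 2007). We obtain simultaneously

$$\mathrm{Ext}\le\sqrt{(V/2)\log K},\qquad \mathrm{Swap}\le C\sqrt{VK},$$

where $C$ is an absolute constant.

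**Remark**

As in the upper bounds just quoted, regrets are computed with the mixed actions. The lower bound of order $\sqrt{nK\log K}$ due to Ito (2020) concerns the regret computed with the sampled actions. Our result shows that the two criteria have different orders.

Section 2 introduces two variants of the exponential weight rule. Section 3 defines the strategy and proves the main theorem in continuous time. Section 4 deduces the discrete time bound and shows that its order is optimal. Section 5 treats unknown horizons and games. Section 6 relates the construction to earlier procedures.

## 2. Two variants of exponential weights

**Notation**

$\|\cdot\|$ is the maximum norm, $\|\cdot\|_1$ is the $\ell_1$ norm, and $\mathbf 1=(1,\dots,1)$. Logarithms are natural.

Given a continuous strictly concave function $G$ on $\Delta(K)$, let

$$f(x)=\max_{q\in\Delta(K)}\{\langle q,x\rangle+G(q)\}.$$

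Then $f$ is convex and $\mathcal C^1$, and $\nabla f(x)$ is the unique maximizer. In particular $f$ is $1$-Lipschitz for $\|\cdot\|$, and $f(x+c\mathbf 1)=f(x)+c$. When $G$ is the entropy, $\nabla f$ is the exponential weight rule. See Kwon and Mertikopoulos (2017) for general $G$ in continuous time.

The first variant raises the entropy slightly near the vertices. Let $f_1$ be associated to

$$G_1(q)=-\sum_\ell q^\ell\log q^\ell+\frac23\sum_\ell\big((q^\ell-\tfrac34)^+\big)^2 .$$

**Lemma 2.1.** *$G_1$ is strictly concave, $f_1(0)=\log K$, and for all $x,y$:*

$$f_1(x)\ge\max_\ell x^\ell+\frac1{24},\qquad f_1(x+y)\le f_1(x)+\langle\nabla f_1(x),y\rangle+\frac12\|y\|^2 .$$

**Proof**

Take $q$ in the relative interior of $\Delta(K)$ and $u\neq0$ with $\sum_\ell u^\ell=0$. Let $\sigma$ be the mass that $q$ gives to $\{\ell:u^\ell>0\}$. By the Cauchy–Schwarz inequality on this set and on its complement,

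$$\sum_\ell\frac{(u^\ell)^2}{q^\ell}\ge\frac{\|u\|_1^2}{4\sigma(1-\sigma)}\ge\|u\|_1^2 .$$

If some $q^\ell\ge3/4$, then $\sigma(1-\sigma)\le3/16$ and the lower bound improves to $\frac43\|u\|_1^2$. The added term of $G_1$ contributes only in this case, and its second derivative along $u$ is at most $\frac43(u^\ell)^2\le\frac13\|u\|_1^2$.

Along interior segments $G_1$ is $\mathcal C^1$ and piecewise $\mathcal C^2$, so it is $1$-strongly concave for $\|\cdot\|_1$. With $\nu=\nabla f_1(x)$ this gives

$$\langle q,x\rangle+G_1(q)\le f_1(x)-\tfrac12\|q-\nu\|_1^2\qquad\text{for all }q.$$

Adding $\langle q,y\rangle$ and maximizing over $q$ proves the last inequality of the lemma. Finally, $G_1$ equals $1/24$ at the vertices. By symmetry it is maximal at the uniform distribution, where it equals $\log K$. ∎

The second variant stays within $1$ of the maximum, whatever $K$ is. In exchange, its curvature grows when the distribution is diffuse. Let

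$$H(q)=\sum_\ell q^\ell\Big(\log\frac e{q^\ell}\Big)^{2/3}\ge1,\qquad G_2(q)=1-H(q)^{-1/2}\in[0,1],$$

where terms with $q^\ell=0$ vanish. Let $f_2$ be associated to $G_2$.

**Lemma 2.2.** *$G_2$ is strictly concave, $\nabla f_2$ has positive components, and $0\le f_2(x)-\max_\ell x^\ell\le1$. For all $x,y$, with $q=\nabla f_2(x)$:*

$$f_2(x+y)\le f_2(x)+\langle q,y\rangle+10\,H(q)^2\|y\|^2 .$$

**Proof**

Write $j(s)=\log(e/s)$ and $h(s)=s\,j(s)^{2/3}$. On $(0,1]$,

$$h'=j^{2/3}-\tfrac23j^{-1/3},\qquad -h''(s)=\frac1s\Big(\tfrac23j^{-1/3}+\tfrac29j^{-4/3}\Big)\ge\frac2{3s\,j(s)^{1/3}} .$$

Hence $H$ and $G_2$ are strictly concave. Since $h'(0+)=+\infty$, maximizers are interior. The bounds on $f_2$ follow from $0\le G_2\le1$.

At an interior point $q$ one has $\sum_\ell q^\ell j(q^\ell)^{1/3}\le H^{1/2}$. The Cauchy–Schwarz inequality then gives $-D^2H[u,u]\ge\frac23H^{-1/2}\|u\|_1^2$. Therefore

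$$-D^2G_2[u,u]\ge\frac{\|u\|_1^2}{3H^2}+\frac34H^{-5/2}(DH[u])^2. \tag{1}$$

Let $q_s=\nabla f_2(x+sy)$ and $H_s=H(q_s)$. The point $q_s$ is characterized by $x+sy+\nabla G_2(q_s)\in\mathbb R\mathbf 1$, so it is smooth in $s$ by the implicit function theorem. Differentiating this relation and taking the product with $\dot q_s$ gives

$$\Gamma_s:=\frac{d^2}{ds^2}f_2(x+sy)=\langle\dot q_s,y\rangle=-D^2G_2(q_s)[\dot q_s,\dot q_s].$$

The first term in (1) shows that $\Gamma_s\le\|y\|\sqrt{3H_s^2\Gamma_s}$, that is, $\Gamma_s\le3H_s^2\|y\|^2$. The second term then shows that $|\dot H_s|\le2H_s^{9/4}\|y\|$, so

$$\Big|\frac d{ds}H_s^{-5/4}\Big|\le\frac52\|y\| .$$

If $\|y\|\le H_0^{-5/4}/5$, it follows that $H_s\le2H_0$ on $[0,1]$. Taylor's formula then bounds $f_2(x+y)-f_2(x)-\langle q_0,y\rangle$ by $6H_0^2\|y\|^2$. Otherwise the Lipschitz property bounds the same quantity by $2\|y\|\le10H_0^{5/4}\|y\|^2\le10H_0^2\|y\|^2$. ∎

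## 3. The algorithm in continuous time

The strategy applies $f_1$ to the vector $r$ and $f_2$ to each row $R^k$ of the regret matrix. Row $k$ has its own temperature $w^k\ge1$. In addition, action $\ell$ receives in every row a bonus

$$b^\ell(w)=\frac1{\log(ew^\ell)}\in(0,1],$$

which decreases with its temperature. This bonus couples the rows.

Fix the parameters

$$A=\sqrt{\frac{8\log K}V},\qquad \eta=144\sqrt{\frac KV},\qquad \kappa=K^{1/4}.$$

For a matrix $R$ with column sums $r$, for $w\in[1,\infty)^K$ and for $\tau\ge0$, let

$$\Phi_1(R,w)=\frac\eta A\,f_1\Big(Ar+\frac{A\kappa}\eta\,b(w)\Big),\qquad \Phi_2(R,w)=\sum_kw^k\Big[1+f_2\Big(\frac{\eta R^k}{w^k}+b(w)\Big)\Big],$$

$$W(R,\tau,w)=\exp\Big(\Phi_1-\frac\eta A\log K-\kappa-\frac{\eta A}8\tau\Big)+\exp\big(\Phi_2-3K-2500\,\eta^2\tau\big).$$

Lemmas 2.1 and 2.2 give

$$\Phi_1\ge\eta\,\mathrm{Ext}(R)+\frac\eta{24A},\qquad \Phi_2\ge\eta\,\mathrm{Swap}(R)+\sum_kw^k,\qquad W(0,0,\mathbf 1)\le2. \tag{2}$$

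In particular $W(R,\tau,\cdot)$ is coercive and attains its minimum on $[1,\infty)^K$.

**Definition**

The *coupled weight algorithm* ($CW$) proceeds as follows at date $t_{m-1}$. Let $R=R_{t_{m-1}}$ and $\tau=\sum_{i<m}\delta_i^2$. Take the lexicographically smallest minimizer $w$ of $W(R,\tau,\cdot)$. Let $\theta\in(0,1)$ be the ratio of the second exponential to $W$ at this point, and set

$$\nu=\nabla f_1\Big(Ar+\frac{A\kappa}\eta b(w)\Big),\qquad Q^k=\nabla f_2\Big(\frac{\eta R^k}{w^k}+b(w)\Big).$$

The rows $Q^k$ form a stochastic matrix $Q$ with positive entries. If $\eta\delta_m>1/2$, play $p=\nu$ on $[t_{m-1},t_m)$. Otherwise play the unique $p\in\Delta(K)$ satisfying

$$p=(1-\theta)\nu+\theta\,pQ. \tag{3}$$

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every measurable process $X$ with values in $[0,1]^K$, every $m$ and every $T\le t_m$, the algorithm $CW$ satisfies*

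$$\mathrm{Ext}(R_T)\le\sqrt{\frac V2\log K}\qquad\text{and}\qquad\mathrm{Swap}(R_T)\le C\sqrt{VK}.$$

The proof rests on two lemmas. The first says that an action receiving a large flow must have a high temperature.

**Lemma 3.1.** *At each revision date and for every $\ell$:*

$$\sum_kw^kQ^{k\ell}+\frac{1-\theta}\theta\,\kappa\,\nu^\ell\le3\,w^\ell\log^2(ew^\ell). \tag{4}$$

**Proof**

Put $\lambda=w^\ell\log^2(ew^\ell)$, so that $\partial b^\ell/\partial w^\ell=-1/\lambda$. Using $f_2(x)=\langle\nabla f_2(x),x\rangle+G_2(\nabla f_2(x))$, one finds

$$\frac{\partial\Phi_1}{\partial w^\ell}=-\frac{\kappa\nu^\ell}\lambda,\qquad \frac{\partial\Phi_2}{\partial w^\ell}=1+\langle Q^\ell,b(w)\rangle+G_2(Q^\ell)-\frac1\lambda\sum_kw^kQ^{k\ell}.$$

The first three terms of the last expression add up to at most $3$. Increasing $w^\ell$ is always feasible, so at a minimizer

$$0\le\frac{\partial\log W}{\partial w^\ell}=(1-\theta)\frac{\partial\Phi_1}{\partial w^\ell}+\theta\frac{\partial\Phi_2}{\partial w^\ell}.$$

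This gives (4). ∎

The second lemma is the central step. It bounds the total curvature of the rows under the invariant measure, independently of $K$.

**Lemma 3.2.** *Let $Q$ be a stochastic matrix with positive entries, $p,\nu\in\Delta(K)$, $\theta\in(0,1)$ and $w\in[1,\infty)^K$. If (3) and (4) hold, then*

$$\sum_k\frac{(p^k)^2H(Q^k)^2}{w^k}\le900 .$$

**Proof**

By (3), $p$ has positive components. Define

$$z_k=\log\frac{ew^k}{p^k}\ge\log(ew^k)\ge1,\qquad Z=1+\frac18\log K,\qquad F_k=\min(z_k,Z)^{2/3}.$$

We show that $F$ decreases little on average along a transition of $Q$. By invariance it also increases little, and this limits how diffuse the rows can be.

*a) Descents.* By (4),

$$\sum_{k,\ell}p^kQ^{k\ell}\,\frac{e^{z_k-z_\ell}}{z_\ell^2}=\sum_\ell\frac{p^\ell}{w^\ell z_\ell^2}\sum_kw^kQ^{k\ell}\le3 .$$

Since $\log s\le s$, one has $(z_k-z_\ell)^+\le2\log z_\ell+e^{z_k-z_\ell}/z_\ell^2$. The concavity of $z^{2/3}$ and the inequality $z^{-1/3}\log z\le3/e$ then give

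$$(F_k-F_\ell)^+\le\frac23z_\ell^{-1/3}(z_k-z_\ell)^+\le\frac4e+\frac23\,\frac{e^{z_k-z_\ell}}{z_\ell^2}.$$

Consequently

$$\sum_{k,\ell}p^kQ^{k\ell}(F_k-F_\ell)^+\le4. \tag{5}$$

*b) Ascents.* Equation (3) reads $pQ-p=\frac{1-\theta}\theta(p-\nu)$. Using (4) and $w^\ell=p^\ell e^{z_\ell-1}$, we get

$$\sum_{k,\ell}p^kQ^{k\ell}(F_\ell-F_k)\le\frac{1-\theta}\theta\sum_\ell\nu^\ell(Z^{2/3}-F_\ell)\le\frac3\kappa\sum_\ell p^\ell e^{z_\ell-1}z_\ell^2\,(Z-z_\ell)^+ .$$

For $1\le z\le Z$ one has $Z-z\le e^{Z-z-1}$ and $z^2\le Z^2\le4e^{Z-2}$. Thus

$$e^{z-1}z^2(Z-z)\le4e^{2Z-4}=4\kappa/e^2,$$

and the previous sum is at most $12/e^2\le2$. Let $a_k=\sum_\ell Q^{k\ell}(F_\ell-F_k)^+$. Adding (5) yields

$$\sum_kp^ka_k\le6. \tag{6}$$

*c) Diffuse rows force ascents.* Let $\mu^\ell=\max(p^\ell,1/K)$. Then $\sum_\ell\mu^\ell\le2$, and

$$1\le\log(e/\mu^\ell)\le\min(z_\ell,1+\log K)\le8\min(z_\ell,Z).$$

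Moreover $\log(e/Q^{k\ell})\le\log(e/\mu^\ell)+\mu^\ell/Q^{k\ell}$. The function $s^{2/3}$ is increasing and $1$-Lipschitz on $[1,\infty)$, and $8^{2/3}=4$. Hence

$$H(Q^k)\le4\sum_\ell Q^{k\ell}F_\ell+2\le4F_k+2+4a_k .$$

Finally,

$$4F_k+2\le6+\tfrac83(z_k-1)\le6e^{(z_k-1)/2}=6\sqrt{w^k/p^k}.$$

Since $w^k\ge1$, this gives

$$\frac{p^kH(Q^k)}{\sqrt{w^k}}\le6\sqrt{p^k}+4p^ka_k .$$

By (6), the vector on the right has Euclidean norm at most $6+24=30$. ∎

**Proof of Theorem 3.1**

Consider the $m$-th interval. Write $\delta=\delta_m$, and let $R,\tau,w,\theta,\nu,Q,p$ be as in the definition of $CW$. For $T\in[t_{m-1},t_m]$ let $Y=\int_{t_{m-1}}^TX_t\,dt\in[0,\delta]^K$. Then

$$R_T^k=R^k+p^k(Y-Y^k\mathbf 1),\qquad r_T=r+Y-\langle p,Y\rangle\mathbf 1 .$$

We claim that

$$W(R_T,\tau+\delta^2,w)\le W(R,\tau,w). \tag{7}$$

Let $D_i=\Phi_i(R_T,w)-\Phi_i(R,w)$. Both $f_i$ commute with translations along $\mathbf 1$. In the quadratic terms of Lemmas 2.1 and 2.2 we may therefore replace $Y$ by $Y-\frac\delta2\mathbf 1$, whose norm is at most $\delta/2$. Lemma 2.1 gives

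$$D_1\le\eta\langle\nu-p,Y\rangle+\frac{\eta A}8\delta^2. \tag{8}$$

Suppose first that $\eta\delta>1/2$, so that $p=\nu$. By (8) the first exponential in $W$ does not increase. Neither does the second, because the Lipschitz property of $f_2$ gives $D_2\le\eta\delta\le2\eta^2\delta^2$.

Suppose now that $\eta\delta\le1/2$. Lemmas 2.2, 3.1 and 3.2 give

$$D_2\le\eta\langle pQ-p,Y\rangle+\frac{10}4\eta^2\delta^2\sum_k\frac{(p^k)^2H(Q^k)^2}{w^k}\le\eta\langle pQ-p,Y\rangle+2250\,\eta^2\delta^2. \tag{9}$$

Let $\zeta=\eta\langle pQ-\nu,Y\rangle$, so that $|\zeta|\le\eta\delta\le1/2$. By (3), the linear terms in (8) and (9) equal $-\theta\zeta$ and $(1-\theta)\zeta$ respectively. Since $e^{\zeta-\zeta^2}\le1+\zeta$ for $\zeta\ge-1/2$,

$$\frac{W(R_T,\tau+\delta^2,w)}{W(R,\tau,w)}\le e^{-\theta\zeta}\big(1-\theta+\theta e^{\zeta-\zeta^2}\big)\le e^{-\theta\zeta}(1+\theta\zeta)\le1 .$$

This proves (7).

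The choice of a new $w$ at each revision date cannot increase $W$. By (2), (7) and induction, $W(R_T,\tau+\delta^2,w)\le2$, where $\tau+\delta^2\le V$. Each of the two exponentials is thus at most $2$, and (2) yields

$$\mathrm{Ext}(R_T)\le\frac{\log K}A+\frac{AV}8+\Big(\frac{\kappa+\log2}\eta-\frac1{24A}\Big),\qquad \mathrm{Swap}(R_T)\le\frac{3K}\eta+2500\,\eta V .$$

As $\log K\le\sqrt K$, one has $24A(\kappa+\log2)\le48\sqrt{8K/V}\le\eta$. So the term in parentheses is nonpositive. Substituting the values of $A$ and $\eta$ gives the theorem, with $C=4\cdot10^5$. ∎

Taking $\delta_m=\sqrt{\log K}/m$ and $V=2\log K$, so that $t_m\to\infty$, we recover the conclusion of Sorin's theorem together with its extension to all maps.

**Corollary 3.1.** *There is a piecewise constant strategy such that, for all measurable $X$ with values in $[0,1]^K$, all $T>0$, all $\ell\in K$ and all $\phi:K\to K$:*

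$$\frac1T\int_0^T\big(X_t^\ell-\langle p_t,X_t\rangle\big)dt\le\frac{\log K}T,\qquad \frac1T\int_0^T\sum_kp_t^k\big(X_t^{\phi(k)}-X_t^k\big)dt\le\frac{C\sqrt{2K\log K}}T .$$

**Remark**

In continuous time such constants can be lowered by revising more often. Bounds should therefore be compared for a given $V$, as in the next section.

## 4. Discrete time and optimality

Extend a sequence $X_1,\dots,X_n$ to a step process and apply Theorem 3.1 with $V=n$. There is no approximation error.

**Theorem 4.1.** *For all $n\ge1$ and $K\ge2$, the algorithm $CW$ guarantees, for every sequence in $[0,1]^K$ and every $m\le n$:*

$$\mathrm{Ext}(R_m)\le\sqrt{\frac n2\log K},\qquad\mathrm{Swap}(R_m)\le C\sqrt{nK}.$$

These inequalities hold path by path, hence also when the payoffs react to the past play. The following converse holds even for sequences fixed in advance.

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. For $n\ge K\ge6$ and every strategy, possibly randomized, there is a fixed sequence in $[0,1]^K$ such that*

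$$E\,\mathrm{Swap}(R_n)\ge c\,\min\Big\{\sqrt{nK},\ \frac n{\log^2K}\Big\}.$$

**Proof**

We use a random sequence, independent of the predictor's randomization. It suffices to bound from below the resulting expectation $B=E\,\mathrm{Swap}(R_n)$.

*The tree.* Let $d=\lfloor\log_2(K/3)\rfloor\ge1$, $N=2^d$ and $L=\lfloor n/N\rfloor$. Consider the complete binary tree of depth $d$. Write $|v|$ for the depth of a node, $v_0$ and $v_1$ for its left and right children, and $a\wedge u$ for the deepest common ancestor of $a$ and $u$.

Assign consecutive blocks of $L$ stages to the leaves, from left to right. Let $I_v$ be the union of the blocks of the leaves in the subtree of $v$.

Place one action at each internal node, and two actions $u^+,u^-$ at each leaf $u$. We identify a node with its action, and a leaf $u$ with $u^+$. This uses $3N-1\le K$ actions. An action placed at $a$ is *expired* once $I_a$ is over. The unused actions are always expired.

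*The payoffs.* Mark each internal node independently with probability $1/(2d)$. A stage $m\le NL$ is *live* unless it belongs to $I_{v_1}$ for some marked $v$. Each of these $NL$ stages is live with probability at least $1/2$. At all other stages every payoff is $0$.

Let $(\xi_m)$ be independent uniform signs, independent of the marks. At a live stage $m\in I_u$, where $u$ is a leaf:

- expired actions pay $0$;
- the *current* actions $u^\pm$ pay $(1\pm\xi_m)/2$;
- any other action, placed at $a$, is *waiting* and pays $\frac14+\frac{|a\wedge u|}{4d}$.

The last formula also gives the mean payoff of the current actions.

For a waiting action let $v=a\wedge u$. It is of type 0 if $m\in I_{v_0}$. It then belongs to the set $J_v$ formed by $v$ and the actions in the subtree of $v_1$. It is of type 1 if $m\in I_{v_1}$, and then it is $v$ itself.

Let $\alpha,\beta_0,\beta_1,\gamma$ be the expected total probabilities given, over the live stages, to current, type 0, type 1 and expired actions. Then

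$$\alpha+\beta_0+\beta_1+\gamma\ge NL/2. \tag{10}$$

*Three maps.* For a map $\phi$ depending only on the marks, the expected regret can be computed with mean payoffs. Indeed $\xi_m$ is independent of the pair formed by $p_m$ and the marks.

(i) Send every action to the root. At live stages the root pays $1/4$ and no mean payoff exceeds $1/2$. Hence $\gamma-\alpha-\beta_0-\beta_1\le4B$.

(ii) Send each internal node $v$ to $v_1$ and fix the other actions. The mean payoffs of $v$ and $v_1$ differ only at the live stages of $I_{v_1}$, where $v_1$ is better by $1/(4d)$. Hence $\beta_1\le4dB$.

(iii) Consider the marked nodes $v$ that do not lie in the right subtree of a marked node. Their sets $J_v$ are disjoint. Send each of these sets $J_v$ to $v_0$, and fix the other actions.

Outside $I_v$, all actions in the subtree of $v$ have the same payoff. On $I_{v_1}$ all payoffs vanish. At the live stages of $I_{v_0}$ the replacement gains $1/(4d)$ in mean.

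Let $\rho_v$ be the total probability given to $J_v$ at the live stages of $I_{v_0}$. It vanishes when $v$ lies in the right subtree of a marked node. It is independent of the mark of $v$, which has no effect before $I_{v_1}$. Therefore

$$B\ge\frac1{4d}\sum_vE\big(1_{\{v\text{ marked}\}}\,\rho_v\big)=\frac{\beta_0}{8d^2}.$$

Inserting (i)–(iii) in (10) gives $NL/2\le2\alpha+28d^2B$. Thus

$$B\ge\frac{NL}{112\,d^2}\qquad\text{or}\qquad\alpha\ge\frac{NL}8. \tag{11}$$

*The noise at the leaves.* For $m\in I_u$ let $\pi_m=1_{\{m\text{ live}\}}(p_m^{u^+}+p_m^{u^-})$, and define

$$M_u=\sum_{m\in I_u}\pi_m\xi_m,\qquad S_u=\sum_{m\in I_u}\xi_m,\qquad\alpha_u=E\sum_{m\in I_u}\pi_m=E(M_uS_u).$$

The variables $R_n^{u^-u^+}$ and $R_n^{u^+u^-}$ are centered, and their difference is $M_u$. The expectations of their positive parts therefore add up to at least $\frac12E|M_u|$. It follows that $B\ge\frac12\sum_uE|M_u|$.

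Since $EM_u^2\le L$ and $ES_u^4\le3L^2$, two applications of the Cauchy–Schwarz inequality give

$$\alpha_u^2\le E|M_u|\;E\big(|M_u|S_u^2\big)\le\sqrt3\,L^{3/2}E|M_u| .$$

Also $\sum_u\alpha_u=\alpha$. In the second case of (11) we obtain

$$B\ge\frac{\alpha^2}{2\sqrt3\,NL^{3/2}}\ge\frac{N\sqrt L}{222}.$$

The theorem follows from $N>K/6$, $NL\ge n/2$ and $d\le\log_2K$. ∎

**Corollary 4.1.** *For $K\ge6$ and $n\ge K\log^4K$, the minimax conditional expected swap regret lies between $c\sqrt{nK}$ and $C\sqrt{nK}$.*

## 5. Extensions

### 5.1 Unknown horizon

Restart $CW$ on each block of stages $\{2^i,\dots,2^{i+1}-1\}$, with $V=2^i$. Both $\mathrm{Ext}$ and $\mathrm{Swap}$ are subadditive in $R$, and $\sum_{2^i\le n}2^{i/2}\le4\sqrt n$. Theorem 4.1 therefore gives the following.

**Proposition 5.1.** *One strategy satisfies $\mathrm{Ext}(R_n)\le\sqrt{8n\log K}$ and $\mathrm{Swap}(R_n)\le4C\sqrt{nK}$ for all $n$.*

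Let the action $k_m$ be drawn from $p_m$, independently of $X_m$ given the past. Then $\sum_{m\le n}1_{\{k_m=k\}}(X_m^\ell-X_m^k)-R_n^{k\ell}$ is a martingale with bounded increments, hence $o(n)$ almost surely. The same strategy is thus externally and internally consistent in the almost sure sense.

### 5.2 Correlated equilibria

Consider a finite game with payoffs in $[0,1]$ and at most $K$ actions per player. Let each player apply $CW$ to his vector of expected payoffs against the current mixed actions of the others.

Take the average of the $n$ product distributions that are played. Under it, the largest gain of a player from modifying his recommendations is his swap regret divided by $n$. Hence $\lceil C^2K/\varepsilon^2\rceil$ stages produce an $\varepsilon$-correlated equilibrium, whatever the number of players.

## 6. Comments

Playing an invariant measure of a matrix built from the regrets goes back to Foster and Vohra (1999) and Hart and Mas-Colell (2000). Sorin (2009, Section 5.2) gives its exponential version in continuous time. Blum and Mansour (2007) run one external regret algorithm in each row, while Stoltz and Lugosi (2005, 2007) put exponential weights on the maps $\phi$.

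In both of these constructions the initial potential for swap regret is $K\log K$, and invariance serves to cancel the first order term. Here the initial potential is at most $3K$, and invariance is used a second time, in Lemma 3.2, to control the second order term. That lemma and the coupling of temperatures which enforces its hypothesis are the new ingredients.

Two other devices have antecedents. Regularizers involving a fractional power of the logarithm appear in Negrea et al. (2021). The combination of two procedures in which one bears almost all the cost follows the idea of Sani, Neu and Lazaric (2014). Strategies with simultaneous external and swap guarantees were given by Lu, Sun and Zhang (2025) and by Hait, Li, Luo and Zhang (2025). Their swap bounds contain logarithmic factors in $K$.

The tree with randomly cancelled periods in Theorem 4.2 is adapted from Dagan, Daskalakis, Fishelson and Golowich (2024) and from Peng and Rubinstein (2024). Their lower bounds reach $\sqrt{nK}$ up to factors growing with $K$. Noise of constant amplitude at the leaves is what gives an absolute constant here. The same papers obtain swap regret $o(n)$ for $n=K\to\infty$, so some restriction on $n/K$ is necessary in Corollary 4.1. We do not determine the exact order for $n<K\log^4K$.

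The constant $C$ is large and has not been optimized, and we do not study the cost of computing $w$. For fixed $K$, smaller constants are known for the external regret alone, see Kobzar, Kohn and Wang (2020) and Calder and Drenska (2026).
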